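\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ad}{{\rm Ad}}
\newcommand{\vol}{{\rm vol}}
\newcommand{\mf}{\mathfrak}
\newcommand{\head}[1]{\vskip 0.1 true in \noindent {\bf #1}:}

\begin{document}

\title{The Entropy of Iterated Convolutions \\ on Connected Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Up to a constant, the entropy of a Gaussian is half the logarithm of the determinant of its covariance. A formula of this kind is proved for products of $n$ independent random elements of any connected Lie group. The covariance is propagated along the product by the adjoint action, modulo the largest central torus. The error is $O(\log n)$ when the densities of the factors and their supports are uniformly bounded. If a probability density $f$ lies in $L^{1+\epsilon}$ and has an exponential moment, the entropy of its $n$-fold convolution is shown to be
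$$ hn + c\sqrt{n} + O(\log n). $$
Here $h$ is the sum of the positive Lyapunov exponents of the adjoint action, and $c$ is the mean of a Brownian last-passage functional determined by a nilpotent subalgebra. Under second-moment conditions, the logarithm of the density at the random product has a limit law, which need not be normal. Under first-moment conditions it obeys an almost sure Shannon--McMillan--Breiman theorem. Two terms in the long-time expansion of the Fisher information of nondegenerate diffusions on unimodular groups are also obtained.
\end{abstract}

\section{Introduction}

In Euclidean space the entropy of a long convolution is governed by a covariance matrix. A Gaussian has entropy $\frac12\log\det(2\pi e\Sigma)$, and Barron's form of the central limit theorem \cite{Barron} extends this expression asymptotically to sums with finite variance and entropy. Johnson and Suhov \cite{JS} treated compact groups, where the entropy converges instead. Motivated by robotics and imaging, Chirikjian \cite{Ch} carried many notions of information theory over to unimodular Lie groups. In particular, he showed that $S(f)=-\int_G f\log f\,dg$ does not decrease under convolution, and that the de Bruijn identity holds. This leaves open how much entropy a long product has, and whether any covariance matrix still controls it far from the identity. Both questions are answered here, up to a logarithmic error, on every connected Lie group.

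Most of what is known concerns the linear rate $h=\lim S(f^{*n})/n$, which is central to the theory of Poisson boundaries \cite{KV,Der}. Its relation to Lyapunov exponents in the semisimple case goes back to Furstenberg \cite{F2}. Derriennic \cite{Der} asked whether the Shannon--McMillan--Breiman theorem holds for random walks on locally compact groups. Forghani and Tiozzo \cite{FT} proved a version for bounded densities, with a lower limit in place of the limit.

Finer information is available for particular classes. Groups of polynomial growth and reductive groups have well-developed limit theorems \cite{Alex,BB,BQ}. For symmetric finitely supported walks on polycyclic groups, the results of Peres and Zheng \cite{PZ} bound the entropy by a multiple of $\sqrt n$. These works do not give a second term for a general Lie group, nor the constant in the leading term for a general amenable group of exponential growth.

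Let $g_1,\dots,g_n$ be independent, with probability density functions (pdfs) $f_1,\dots,f_n$. Put $z_0=e$ and $z_k=g_1\cdots g_k$, and let $f_{1,n}$ be the pdf of $z_n$. If each $g_k$ is replaced by $\exp(\xi_k)g_k$ with independent standard noises $\xi_k$, the first-order displacement of $z_n$ has covariance
\begin{equation}
\Sigma_n=\sum_{k=0}^{n-1}\Ad(z_k)\Ad(z_k)^T. \label{cov}
\end{equation}
Matrices of this type are used to propagate small errors along kinematic chains \cite{WC}. Theorem 4.3 shows that, when $\Ad$ is taken modulo the largest central torus,
\begin{equation}
-\log f_{1,n}(z_n)=\tfrac12\log\det\Sigma_n+O(\log n) \label{intro1}
\end{equation}
in mean and with high probability. It is enough that the $f_k$ and their supports be uniformly bounded, and an error bound is given for arbitrary pdfs. The factors need not be small, symmetric or identically distributed.

For identically distributed factors, Theorem 5.3 gives
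\begin{equation}
S(f^{*n})=hn+c\sqrt n+O(\log n) \label{intro2}
\end{equation}
whenever $f\in L^{1+\epsilon}$ and $f$ has an exponential moment. It identifies $c$, decides when $c>0$, and finds the limit law of $(-\log f^{*n}(z_n)-hn)/\sqrt n$. The order of the error cannot be improved in general, as $SO(3)$ shows for (\ref{intro1}) and $\IR^d$ shows for (\ref{intro2}).

The harder half of (\ref{intro1}) says that a small Jacobian forces the product into a small set. This is in the spirit of Yomdin's quantitative Sard theorem \cite{Yom}. Here, however, the constants must grow only polynomially with the number of factors, and the set must not depend on the path that was followed. Both requirements are met by building comparison densities from a bounded number of factors. Last-passage functionals related to the one used below arise from Borel subgroups in the work of Biane, Bougerol and O'Connell \cite{BBO}.

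Section 2 introduces coordinates and the last-passage functional. Section 3 proves two estimates for polynomial maps. Section 4 proves (\ref{intro1}) and the almost sure limit theorem, and Section 5 proves (\ref{intro2}). Section 6 treats special cases and Fisher information.

\section{Coordinates and Weights on a Lie Group}

\subsection{An Introductory Example}

The group ${\rm Sol}$ consists of the matrices
$$ \left(\begin{array}{ccc} e^v&0&x\\ 0&e^{-v}&y\\ 0&0&1\end{array}\right). $$
Let $v_k$ be the $v$-coordinate of $z_k$, and let $(x_k,y_k)$ be the translation part of $g_k$. The translation part of $z_n$ is $(\sum e^{v_{k-1}}x_k,\ \sum e^{-v_{k-1}}y_k)$. It is spread over a rectangle with sides of about $e^{\max v_k}$ and $e^{-\min v_k}$, so $-\log f_{1,n}(z_n)$ should be close to the range of the path $v$. In a general group the plane is replaced by a nilpotent group, and the order in which the path visits its extreme points matters.

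\subsection{The General Case}

Throughout, $G$ is a connected Lie group, and $|g|$ is the distance to the identity in a fixed left-invariant Riemannian metric. Densities and entropies refer to right Haar measure, which is the usual measure if $G$ is unimodular. It is normalized so that the unit ball has volume one. The letter $C$ denotes constants that depend only on $G$ and these choices, and from Section 5 on also on $f$.

Let $T$ be the largest central torus of $G$, with Haar measure of mass one. From now on $\mf g$ is the Lie algebra of $G/T$ with the quotient inner product, $d=\dim\mf g$, and $\Ad$ is the action on $\mf g$. Let $\tilde G$ be the universal cover of $G/T$. The {\it lift} of $g\in G$ is the point of $\tilde G$ above $gT$ nearest to the identity. It is unique for almost every $g$. Lifting does not increase lengths or the supremum of a pdf.

The following structure theory is standard \cite{Knapp}. Take a Levi decomposition $\mf g=\mf r\oplus\mf s$ and an Iwasawa decomposition $\mf s=\mf n\oplus\mf a\oplus\mf k$, and put
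$$ \mf p=\mf r+\mf n+\mf a,\qquad \mf u=[\mf g,\mf r]+\mf n,\qquad V=\mf p/\mf u. $$
Then $\mf u$ contains $[\mf p,\mf p]$ and acts nilpotently on $\mf g$. Let $P,U,K$ be the corresponding subgroups of $\tilde G$. The group $U$ is simply connected and nilpotent. The group $K$ is the product of a compact group and a vector group, and $\Ad(K)$ is compact. Give $K$ a bi-invariant metric.

A Cartan subalgebra $\mf c$ of $\mf p$ is nilpotent and maps onto $V$. Identify $V$ with a complement of $\mf c\cap\mf u$ in $\mf c$. Every element of $\tilde G$ then has a unique expression
$$ g=u\,e^v\kappa,\qquad u\in U,\quad v\in V,\quad \kappa\in K. $$
Grouping the generalized weight spaces of $\mf c$ by the real parts of their weights gives a grading $\mf g=\bigoplus\mf g_\alpha$ with $\alpha\in V^*$. These $\alpha$ will be called the {\it weights}. Let $\delta_v$ be the automorphism that multiplies $\mf g_\alpha$ by $e^{\alpha(v)}$. It also acts on $U$, and
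\begin{equation}
\|(\delta_{-v}\Ad(e^v))^{\pm1}\|\le C(1+|v|)^d. \label{poly}
\end{equation}
Let $\chi$ be the sum of the weights of $\mf g/\mf u$, with multiplicity. The determinant of $\Ad(ue^v)$ on both $\mf g/\mf u$ and $\mf g/\mf p$ is $e^{\chi(v)}$. Hence, up to a constant factor,
\begin{equation}
dg=e^{\chi(v)}\,du\,dv\,d\kappa. \label{haar}
\end{equation}

\head{Lemma 2.1} Let $R\ge1$, let $g\in\tilde G$ have $|g|\le R$, and let $\kappa\in K$. If $\kappa g=ue^v\kappa'$, then
$$ |v|+{\rm dist}(\kappa,\kappa')\le CR \quad{\rm and}\quad |\log u|\le e^{CR}. $$
The kernel of $\tilde G\to G/T$ has at most $CR^C$ elements of length at most $R$.

\head{Proof} Join $e$ to $g$ by a shortest path of unit speed, and write $\kappa g(t)=p(t)\kappa(t)$ with $p=ue^v$. Then
$$ p^{-1}\dot p+\dot\kappa\kappa^{-1}=\Ad(\kappa(t))\,g^{-1}\dot g. $$
The right side is bounded and $\mf g=\mf p\oplus\mf k$, so both terms on the left are bounded. This bounds $\dot\kappa$ and $\dot v$. It follows that $u^{-1}\dot u=\Ad(e^v)(p^{-1}\dot p-e^{-v}\frac{d}{dt}e^v)$ has norm at most $e^{CR}$. In a nilpotent group, $|\log u|$ is bounded by a polynomial in the length of a path from $e$ to $u$. This proves the first statement.

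The nilradical of $G/T$ is closed. The preimage in $G$ of its maximal torus is a normal torus, hence central, hence equal to $T$. So this nilradical is simply connected. The kernel therefore embeds as a discrete central subgroup in the quotient of $\tilde G$ by its nilradical. That quotient is the product of some $\IR^j$ and the Levi subgroup, and its center lies in $\IR^j\times K$. By the first statement, kernel elements of length at most $R$ land in a ball of radius $CR$ in $\IR^j\times K$. This group has polynomial growth. \hfill$\square$

\vskip 0.1 true in
Given factors $g_1,g_2,\dots$ in $G$, the product of the first $k$ lifts will be written $u_ke^{v_k}\kappa_k$. The polygonal path through $v_0=0,v_1,v_2,\dots$ will be written $v(t)$.

\subsection{A Last-Passage Functional}

Let $U$ have dimension $m$ and step $s$. Choose a basis $E_1,\dots,E_m$ of $\mf u$ consisting of weight vectors, with weights $\alpha_1,\dots,\alpha_m$. In exponential coordinates the invariant volume form is $\vol=dx_1\wedge\cdots\wedge dx_m$. For $a_1,\dots,a_k\in V$, define $\mu_a:U^{k+1}\to U$ by
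$$ \mu_a(y_0,\dots,y_k)=y_0\,\delta_{a_1}(y_1)\,\delta_{a_1+a_2}(y_2)\cdots\delta_{a_1+\cdots+a_k}(y_k). $$
This map is polynomial of degree at most $s$. Each monomial term of $\mu_a^*\vol$ depends on $a$ through a single exponential. Collecting terms gives
\begin{equation}
\mu_a^*\vol=\sum_\gamma e^{\gamma_1(a_1)+\cdots+\gamma_k(a_k)}\,\omega_\gamma, \label{expand}
\end{equation}
where the forms $\omega_\gamma$ have no monomials in common. Call $\gamma=(\gamma_1,\dots,\gamma_k)\in(V^*)^k$ {\it admissible} if $\omega_\gamma\ne0$. Each $\gamma_j$ is a sum of weights of $\mf u$. For a continuous path $v:[0,t]\to V$ starting at $0$, put
\begin{equation}
\Psi_U(v)=\max_{k,\ \gamma\ {\rm admissible}}\ \ \max_{0=t_0\le\cdots\le t_k=t}\ \sum_{j=1}^k\gamma_j\big(v(t_j)-v(t_{j-1})\big). \label{psi}
\end{equation}
The same definition applies to any connected subgroup of $U$ preserved by all $\delta_a$. For the trivial group, $\vol=1$ and $\Psi=0$.

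\head{Lemma 2.2} (a) The sequence $(0)$ is admissible. Deleting an entry, repeating an entry, or appending $0$ preserves admissibility. An admissible sequence changes value at most $sm$ times. The nonzero coefficients of the forms $\omega_\gamma$ lie in a finite set independent of $k$.

(b) $\Psi_U$ is positively homogeneous and $C$-Lipschitz for the uniform norm. It is unchanged by nondecreasing reparametrization, and it does not decrease when the path is prolonged.

(c) $\Psi_U(v)\ge\sum_{i=1}^m\max_t\alpha_i(v(t))$, with equality if $U$ is abelian.

\head{Proof} Setting $a_j=0$ in $\mu_a$ gives a shorter map of the same kind, composed with $(y_{j-1},y_j)\mapsto y_{j-1}y_j$. The $\omega_\gamma$ cannot cancel, so deletion preserves admissibility. Restricting to $y_j=e$ gives a shorter map in which $a_j,a_{j+1}$ are replaced by their sum, or in which $a_k$ is omitted if $j=k$. This gives repetition, appending, and the sequence $(0)$. A monomial involves at most $sm$ of the $y_j$. If it does not involve $y_j$, its coefficient is unaffected by setting $y_j=e$, and $\gamma_j=\gamma_{j+1}$ when $0<j<k$. This proves (a).

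By (a), only the finitely many admissible sequences of length at most $sm+1$ are needed in (\ref{psi}), and (b) follows.

For (c), number the $E_i$ in the order of the times at which $\alpha_i(v(t))$ is largest. Restrict to $y_0=y_{m+1}=e$ and $y_i=\exp(x_iE_i)$. The monomial $dx_1\wedge\cdots\wedge dx_m$ occurs, and its weight gives the stated sum. If $U$ is abelian, every monomial consists of one differential in each direction $E_i$, so equality holds. \hfill$\square$

\section{Two Estimates for Polynomial Maps}

Let $x=(x^1,\dots,x^n)$ be made of $n$ blocks in $\IR^m$, with $m\ge1$. Call a random $x$ {\it $L$-spread} if $L\ge2n$, the blocks are independent, and each has a density that is at most $L$ and vanishes outside $[-L,L]^m$. For a polynomial or polynomial $m$-form $p$, let $\|p\|$ be the Euclidean norm of its coefficients and $|p(x)|$ the Euclidean norm of its value. Constants in this section depend only on $m$ and on the degrees. They do not depend on $n$.

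\subsection{Typical Values of a Polynomial}

\head{Lemma 3.1} Let $x$ be $L$-spread, and let $p$ be a polynomial or polynomial $m$-form of degree at most $N$. Then $|p(x)|\le L^C\|p\|$. With probability at least $1-1/L$, also $|p(x)|\ge L^{-C}\|p\|$.

\head{Proof} There are at most $L^C$ monomials. This gives the upper bound, and reduces the lower bound to a scalar polynomial $p=\sum p_\beta x^\beta\ne0$.

Put $\Lambda=3mnL$ and choose $\beta$ to maximize $|p_\beta|\Lambda^{|\beta|}$. Then $|p_\beta|\ge L^{-C}\|p\|$. Freeze all blocks that do not occur in $x^\beta$, so that at most $N$ blocks remain. The coefficient of $x^\beta$ in the resulting polynomial differs from $p_\beta$ by at most
$$ |p_\beta|\sum_{j\ge1}(mnL/\Lambda)^j=|p_\beta|/2. $$
The supremum of this polynomial on the remaining cube is therefore at least $L^{-C}\|p\|$.

By the Remez inequality \cite{BG}, a polynomial of degree at most $N$ on a $j$-dimensional cube is smaller in absolute value than $\epsilon$ times its supremum on a fraction at most $4j\epsilon^{1/N}$ of the cube. The cube here has volume at most $(2L)^{mN}$, and the remaining blocks have joint density at most $L^N$. Taking $\epsilon$ to be a large negative power of $L$ finishes the proof. \hfill$\square$

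\subsection{Comparison Densities Built from Few Variables}

\head{Lemma 3.2} Fix $m$ and $s$. To every polynomial map $H$ with values in $\IR^m$ one can assign a function $\phi_H\ge0$ on $\IR^m$, with $\int\phi_H\le1$, so that the following holds for some constants $j_0$ and $C$. Let $F:(\IR^m)^n\to\IR^m$ be polynomial of degree at most $s$, with $F^*\vol\ne0$. Then there is a map $H$, obtained from $F$ by setting all but at most $j_0$ blocks equal to zero, such that
\begin{equation}
\phi_H(F(x))\,|F^*\vol(x)|\ge L^{-C} \label{compare}
\end{equation}
with probability at least $1-1/L$, for every $L$-spread $x$.

\head{Proof} Let ${\cal P}$ be the space of polynomials on $\IR^m$ of degree at most $N$, where $N$ is so large that
\begin{equation}
M=\dim{\cal P}=\binom{N+m}{m}>\binom{sN+m-1}{m-1}. \label{count}
\end{equation}
For polynomials $p_0,\dots,p_m$ in any number of variables, define
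\begin{align*}
\Omega(p_0,\dots,p_m)&=\sum_{i=0}^m(-1)^ip_i\,dp_0\wedge\cdots\wedge\widehat{dp_i}\wedge\cdots\wedge dp_m\\
&=p_0^{m+1}\,d(p_1/p_0)\wedge\cdots\wedge d(p_m/p_0).
\end{align*}
This construction commutes with substitution. Put $j_0=MsN$.

{\it Step 1.} There is $c_0>0$ such that every orthonormal family of $M$ polynomials of degree at most $sN$, in at most $mj_0$ variables, has $m+1$ members with $\|\Omega\|\ge c_0$.

By compactness it suffices to show that these forms cannot all vanish. Suppose they do. Let $q_1,\dots,q_M$ be the family. The map $Q=(q_i/q_1)_{i\le M}$ then has maximal rank $r\le m-1$. Take a point at which this rank is attained, and an $r$-dimensional affine subspace $A$ through it, transverse to the kernel of $dQ$. By the constant rank theorem, every value of $Q$ near that point is also taken on $A$. A linear combination of the $q_i$ that vanishes on $A$ therefore vanishes on an open set, and so is zero. Thus the restrictions of the $q_i$ to $A$ are independent, and $M\le\binom{sN+r}{r}$. This contradicts (\ref{count}).

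{\it Step 2: definition of $\phi_H$.} If $p\mapsto p\circ H$ is not injective on ${\cal P}$, set $\phi_H=0$. Otherwise fix a basis of ${\cal P}$ whose compositions with $H$ are orthonormal. Choose members $p_0,\dots,p_m$ of this basis that maximize $\|\Omega(p_0\circ H,\dots,p_m\circ H)\|$. Write $\Omega(p_0,\dots,p_m)=W\,\vol$ and put
$$ \phi_H=\frac{c_1|W|}{(p_0^2+\cdots+p_m^2)^{(m+1)/2}}=\frac{c_1|\det d\Phi|}{(1+|\Phi|^2)^{(m+1)/2}},\qquad \Phi=\Big(\frac{p_1}{p_0},\dots,\frac{p_m}{p_0}\Big). $$
By B\'ezout's theorem, each point has at most $N^m$ regular preimages under $\Phi$. The area formula then gives $\int\phi_H\le1$ for a constant $c_1>0$ independent of $H$.

{\it Step 3: choice of $H$.} Since $F^*\vol\ne0$, the map $p\mapsto p\circ F$ is injective on ${\cal P}$. Its matrix has $M$ columns and at most $L^C$ rows, indexed by monomials. Choose $M$ rows whose determinant is largest in absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Let $H$ retain the at most $j_0$ blocks that occur in the chosen monomials. Then
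$$ \|p\circ F\|\le L^C\|p\circ H\|\qquad(p\in{\cal P}). $$
In particular, composition with $H$ is injective. By Lemma 3.1, the polynomials of Step 2 satisfy $|p_i(F(x))|\le L^C$.

Restriction to a coordinate subspace only deletes coefficients. So by Step 1 the form
$$ (W\circ F)\,F^*\vol=\Omega(p_0\circ F,\dots,p_m\circ F) $$
has norm at least $c_0$. Its degree is bounded. By Lemma 3.1 its value at $x$ has norm at least $L^{-C}$ with probability at least $1-1/L$. This is (\ref{compare}). \hfill$\square$

\section{Entropy and Covariance Under Convolution}

Put
$$ J_n=(\det\Sigma_n)^{1/2}\qquad{\rm and}\qquad\Theta_n=\Psi_U(v|_{[0,n]})+\chi(v_n). $$
Call independent factors $g_1,\dots,g_n$ {\it $R$-regular} if $R\ge1+\log n$ and each has a pdf that is at most $e^R$ and vanishes for $|g|>R$. Any fixed power of $nR$ is then at most $e^{CR}$, and so is the volume of a ball of radius $R$.

\subsection{A Large Covariance Spreads the Product}

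\head{Lemma 4.1} For $R$-regular factors and any measurable $\phi\ge0$ on $G$,
$$ \EE[J_n\phi(z_n)]\le e^{CR}\int_G\phi\,dg. $$

\head{Proof} First let $G=\tilde G$, with $d\ge1$. By the Cauchy--Binet formula, $J_n\le\sum_IJ_I$, where $I$ runs over the nonempty subsets of $\{1,\dots,n\}$ with at most $d$ elements and
$$ J_I^2=\det\sum_{k\in I}\Ad(z_{k-1})\Ad(z_{k-1})^T. $$
There are at most $n^d$ terms. Fix $I$, and fix the factors outside $I$.

Let $Q\subset\mf g$ be a small fixed cube about $0$. The ball of radius $R$ is covered by $e^{CR}$ right translates of $\exp Q$. At the cost of a factor $e^{CR}$, each $g_k$ with $k\in I$ can be restricted to one translate, and its law replaced by Lebesgue measure on $Q$. The product becomes
$$ z_n=F(\xi)=b_0e^{\xi_1}b_1\cdots e^{\xi_l}b_l,\qquad\xi\in Q^l,\quad l=|I|, $$
with fixed $b_j\in G$. In a right-invariant frame, the derivative of $F$ with respect to the $k$th factor is $\Ad(z_{k-1})$ times the right-trivialized derivative of $\exp$. The latter has bounded inverse on $Q$. So $J_I$ is at most $C$ times the sum of the absolute $d\times d$ minors of $dF$.

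For each minor, freeze the other coordinates and apply the area formula. It remains to bound the number of regular solutions of $F(\xi)=z$. By Ado's theorem, $G$ has a matrix representation $\pi$ with discrete kernel. The regular solutions are isolated solutions of $\pi(F(\xi))=\pi(z)$. This equation is analytic in $\xi$ on a neighborhood of a compact cube, and polynomial in the matrices $\pi(b_j)$ and $\pi(z)$. It thus defines a family of sets in the o-minimal structure $\IR_{\rm an}$. The members of such a family have a uniformly bounded number of components \cite{DM}. This proves the lemma for $\tilde G$.

For $G/T$, lift the factors and restrict the pullback of $\phi$ to the ball of radius $nR$ in $\tilde G$. By Lemma 2.1 the covering is at most $e^{CR}$-to-one on that ball.

For $G$, bound $f_n$ by $e^{CR}$ times the uniform pdf on $\{|g|\le R\}T$. This pdf is $T$-invariant, and $J_n$ does not involve $g_n$. So $\phi$ may be replaced by its average over $T$, which reduces the claim to $G/T$. \hfill$\square$

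\subsection{A Small Covariance Confines the Product}

\head{Lemma 4.2} There is a function $\psi\ge0$ on $G$, depending only on $n$ and $R$, with $\int_G\psi\,dg\le1$ and the following property. For $R$-regular factors, with probability at least $1-e^{-R}$,
\begin{equation}
-\log\psi(z_n)\le\Theta_n+CR\qquad{\rm and}\qquad\Theta_n\le\log J_n+CR. \label{confine}
\end{equation}

\head{Proof} It suffices to treat $\tilde G$. A function $\psi$ on $\tilde G$ can then be summed over the fibers of the covering and pulled back from $G/T$ to $G$. When $m=0$, the Jacobian of $F$ and the sum over $H$ below are read as $1$.

{\it Step 1: conditioning on the path.} Write $\kappa_{k-1}g_k=y_ke^{w_k}\kappa_k$, where $y_k\in U$ and $w_k=v_k-v_{k-1}$. By (\ref{haar}), the joint density of these variables is a product of the transition densities
$$ p_k(\kappa_{k-1};y_k,w_k,\kappa_k)={\rm const}\cdot f_k(\kappa_{k-1}^{-1}y_ke^{w_k}\kappa_k)\,e^{\chi(w_k)}\le e^{CR}. $$
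Hence the $y_k$ are conditionally independent given all the $(v_k,\kappa_k)$. By Lemma 2.1, $|\log y_k|\le e^{CR}$, and for given $\kappa_{k-1}$ the pair $(w_k,\kappa_k)$ lies in a set of measure at most $e^{CR}$. The marginal $\int p_k\,dy_k$ is therefore below $\epsilon$ with probability at most $\epsilon e^{CR}$. Outside an event of probability $e^{-R}/3$, all the conditional densities of the $y_k$ are at most $e^{CR}$. Condition on a path for which this holds.

The element $c_k=e^{w_k}e^{-v_k}e^{v_{k-1}}$ lies in $\exp[\mf c,\mf c]\subset U$. Since $\mf c$ is nilpotent and $|v_k|\le CnR$, it has $|\log c_k|\le e^{CR}$. Direct multiplication gives
$$ u_k=u_{k-1}\,e^{v_{k-1}}y_kc_ke^{-v_{k-1}}. $$
Let $\bar v_k$ be a nearest point to $v_k$ in a fixed lattice of $V$, and put
$$ x^k=\delta_{-\bar v_{k-1}}\Ad(e^{v_{k-1}})\log(y_kc_k). $$
By (\ref{poly}), $x$ is $L$-spread for some $L=e^{CR}\ge3e^R$. Moreover,
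$$ \log u_n=F(x)=\log\big[\delta_{\bar v_0}(e^{x^1})\cdots\delta_{\bar v_{n-1}}(e^{x^n})\big]. $$

{\it Step 2: the size of the Jacobian.} The map $F$ is $\mu_a$ with $a_j=\bar v_j-\bar v_{j-1}$. By (\ref{expand}) and Lemma 2.2(a),
$$ \log\|F^*\vol\|=\max_\gamma\sum_j\gamma_j(a_j)+O(R). $$
Since entries may be deleted and repeated, this maximum is (\ref{psi}) for the path $\bar v$ on $[0,n-1]$, with the times restricted to integers. Only boundedly many times are needed, and $|w_k|\le CR$. So the maximum equals $\Psi_U(v|_{[0,n]})+O(R)$. By Lemma 3.1, with conditional probability at least $1-1/L$,
\begin{equation}
\log|F^*\vol(x)|=\Psi_U(v|_{[0,n]})+O(R). \label{jac}
\end{equation}

{\it Step 3: the first inequality.} The map $H$ supplied by Lemma 3.2 is determined by a list of at most $j_0$ lattice points of norm at most $CnR$. There are only $e^{CR}$ such lists. Summing over all of them, define
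$$ \psi(ue^v\kappa)=e^{-C_1R}\,e^{-\chi(v)}\sum_H\phi_H(\log u) $$
when $|v|+{\rm dist}(e,\kappa)\le CnR$, and $\psi=0$ otherwise. By (\ref{haar}), $\int\psi\le1$ if $C_1$ is large enough. The first inequality of (\ref{confine}) follows from (\ref{compare}) and (\ref{jac}). The exceptional events have total probability at most $e^{-R}$.

{\it Step 4: the second inequality.} If $\partial$ is the derivative in one coordinate of $x^k$, then
$$ (\partial u_n)u_n^{-1}=\Ad(u_{k-1})\,\delta_{\bar v_{k-1}}\big((\partial e^{x^k})e^{-x^k}\big)=\Ad(z_{k-1})\xi, $$
with $|\xi|\le e^{CR}$ by (\ref{poly}) and the compactness of $\Ad(K)$. Take the $m$ such vectors that give the largest minor of $dF(x)$. Add the $d-m$ vectors
$$ \Ad(u_{n-1}e^{v_{n-1}})\eta_j=\Ad(z_{n-1})\Ad(\kappa_{n-1}^{-1})\eta_j, $$
where the $\eta_j$ are a fixed basis of a complement of $\mf u$. The first $m$ vectors lie in $\mf u$, so the determinant of all $d$ has absolute value at least $e^{-CR}|F^*\vol(x)|e^{\chi(v_n)}$. Each vector lies in the image under $\Sigma_n^{1/2}$ of the ball of radius $e^{CR}$, so the determinant is also at most $e^{CR}J_n$. Now apply (\ref{jac}). \hfill$\square$

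\subsection{The Covariance Formula}

No assumption is made on the pdfs in the next theorem. Their tails and peaks enter only through
$$ R_n=1+\log n+\max_{k\le n}\big(|g_k|+\log^+f_k(g_k)\big). $$

\head{Theorem 4.3} Let $G$ be a connected Lie group. There is a constant $C$ with the following property. Let $g_1,\dots,g_n$ be independent with pdfs $f_1,\dots,f_n$, and put
$$ \Delta_n=\big|\log f_{1,n}(z_n)+\tfrac12\log\det\Sigma_n\big|+\big|\log f_{1,n}(z_n)+\Theta_n\big|. $$
Then for every $R>0$,
\begin{equation}
\PP(\Delta_n>CR\ {\rm and}\ R_n\le R)\le e^{-R}. \label{tail}
\end{equation}
If $\EE R_n<\infty$, then $\EE\Delta_n\le2C\,\EE R_n$, and in particular
$$ \big|S(f_{1,n})-\tfrac12\EE\log\det\Sigma_n\big|\le2C\,\EE R_n. $$

\head{Proof} Assume $R\ge1+\log n$, since otherwise the event is empty. Whenever $|g_k|+\log^+f_k(g_k)>R$, replace $g_k$ by an independent uniform point of the unit ball. The new factors are $3R$-regular, and they agree with the old ones on $\{R_n\le R\}$.

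Apply Lemma 4.1 to the new factors, taking for $\phi$ the original pdf $f_{1,n}$. By Markov's inequality,
$$ \log J_n\le-\log f_{1,n}(z_n)+CR $$
on $\{R_n\le R\}$, outside an event of probability $e^{-3R}$. Let $\psi$ be given by Lemma 4.2 for $3R$. As in the sandwich argument of Algoet and Cover \cite{AC}, the bound $\EE[\psi(z_n)/f_{1,n}(z_n)]\le1$ gives
$$ -\log f_{1,n}(z_n)\le-\log\psi(z_n)+3R $$
outside an event of the same probability. Together with (\ref{confine}), these inequalities form a closed cycle, so the four quantities differ by at most $CR$. The exceptional probability is at most $3e^{-3R}\le e^{-R}$, which proves (\ref{tail}).

Integrating $\PP(\Delta_n>CR)\le\PP(R_n>R)+e^{-R}$ over $R$ gives $\EE\Delta_n\le C(\EE R_n+1)$. Finally $0\le\log J_n\le CnR_n$, so the expectations in the last statement are finite. \hfill$\square$

\subsection{Almost Sure Convergence of the Information Rate}

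From now on the factors have a common pdf $f$. Write $f^{*n}=f_{1,n}$ and $r(g)=|g|+\log^+f(g)$. When $\EE|g_1|<\infty$, let $\ell_1,\dots,\ell_d$ be the Lyapunov exponents of $\Ad(z_n)$, and put $h=\sum_i\max(\ell_i,0)$.

\head{Theorem 4.4} If $\EE\,r(g_1)<\infty$, then $-\frac1n\log f^{*n}(z_n)\to h$ almost surely.

\head{Proof} The hypothesis gives $R_n=o(n)$ almost surely. Taking $R=\epsilon n$ in (\ref{tail}) and using the Borel--Cantelli lemma gives $\Delta_n=o(n)$ almost surely.

Oseledets' theorem provides a random orthonormal basis with $|\Ad(z_k)^Te_i|=e^{\ell_ik+o(k)}$. Hadamard's inequality in this basis gives $\log J_n\le hn+o(n)$. The reverse bound follows from $\Sigma_n\ge I+\Ad(z_{n-1})\Ad(z_{n-1})^T$. \hfill$\square$

\section{The Second Term in the Growth of Entropy}

By Theorem 4.3, it remains to study the functional $\Psi_U$ along the path $v$.

\subsection{The Effect of a Drift}

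Given $\lambda\in V$, let $U_-$, $U_0$ and $U_+$ be the subgroups of $U$ whose Lie algebras are spanned by the $E_i$ with $\alpha_i(\lambda)$ negative, zero and positive, respectively. Let $\alpha_+$ be the sum of the $\alpha_i$ that are positive at $\lambda$.

\head{Lemma 5.1} There are $\eta,C>0$, depending on $\lambda$, with the following property. Suppose that $v:[0,n]\to V$ is continuous, that $v(0)=0$, and that
\begin{equation}
|v(t')-v(t)-(t'-t)\lambda|\le\eta(t'-t)+R\qquad(0\le t\le t'\le n). \label{drift}
\end{equation}
Then $0\le\Psi_U(v)-\alpha_+(v(n))-\Psi_{U_0}(v)\le CR$.

\head{Proof} The three Lie algebras give a decomposition of $\mf u$ compatible with its lower central series. So each $y\in U$ factors uniquely as $y^-y^0y^+$, with factors that are polynomial in $y$. The factorization commutes with every $\delta_a$ and identifies $\vol$ with $\vol_-\wedge\vol_0\wedge\vol_+$, up to sign. The group $U_0$ normalizes $U_-$ and $U_+$.

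Put $\delta=\delta_{t\lambda}$ and $z=y_0\,\delta(y_1)\cdots\delta^k(y_k)$. As $t\to\infty$,
\begin{equation}
z^-\to y_0^-,\qquad z^0\to y_0^0\cdots y_k^0,\qquad\delta^{-k}(z^+)\to y_k^+. \label{limit}
\end{equation}
This is clear for $k=0$. For the induction step write
$$ z=y_0\,\delta(w)=b\,\delta(w^+),\qquad b=y_0\,\delta(w^-)\,w^0. $$
By the induction hypothesis, $b\to y_0y_1^0\cdots y_k^0$. Since $z^-=b^-$, $z^0=b^0$ and $z^+=b^+\delta(w^+)$, (\ref{limit}) follows.

The maps in (\ref{limit}) are polynomials of bounded degree, so their coefficients converge. Comparison with (\ref{expand}) gives, up to sign,
$$ \sum_\gamma e^{t\sum_j(\gamma_j-\alpha_+)(\lambda)}\omega_\gamma\ \longrightarrow\ \vol_-(y_0^-)\wedge\vol_0(y_0^0\cdots y_k^0)\wedge\vol_+(y_k^+). $$
The case $k=1$, together with deletion, shows that $\gamma_j(\lambda)\le\alpha_+(\lambda)$ for every entry of an admissible sequence. Call an entry {\it good} if equality holds. The limit above is the sum of those $\omega_\gamma$ whose entries are all good. Reading off the weights of the right side shows that these sequences are exactly the $(\alpha_++\gamma_j^0)_j$ with $\gamma^0$ admissible for $U_0$. Restricting (\ref{psi}) to them gives $\alpha_+(v(n))+\Psi_{U_0}(v)$, and the lower bound follows.

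Now take an optimal sequence for $\Psi_U(v)$ of length at most $sm+1$. Replace each run of entries that are not good by copies of an adjacent good entry. If no entry is good, replace all of them by $\alpha_+$. The result is admissible by Lemma 2.2(a). Each replacement raises the value of the entry at $\lambda$ by at least a fixed $\epsilon>0$. On an interval of length $l$, it therefore changes the sum in (\ref{psi}) by at least $\epsilon l-C(\eta l+R)$. For small $\eta$ this is at least $-CR$. \hfill$\square$

\subsection{Regeneration of the Path}

If $G$ is amenable, then $\mf s=\mf k$, the coordinate $v$ is a homomorphism on $\tilde G$, and $v_n$ is a sum of independent vectors. In general the path can be cut into independent pieces by the splitting method of \cite{NN}.

\head{Lemma 5.2} On an enlarged probability space there are stopping times $0<\tau_0<\tau_1<\cdots$, all even, such that the pairs $(\tau_i-\tau_{i-1},\,v_{\tau_i}-v_{\tau_{i-1}})$, $i\ge1$, are independent and identically distributed. The variables $\tau_0$ and $\tau_1-\tau_0$ have exponential tails. The vector $v_{\tau_1}-v_{\tau_0}$ is a sum of two terms, one of which has a density and is independent of the pair formed by the other term and $\tau_1-\tau_0$.

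\head{Proof} Let $K_0$ be the centralizer of $\mf a$ in $K$, so that ${\cal B}=K_0\backslash K$ is the compact flag manifold. The group $K_0$ normalizes $P$ and $U$ and acts trivially on $P/U$. Hence $UK_0\backslash\tilde G=V\times{\cal B}$. The right action of $\tilde G$ on this space is transitive and commutes with translations of $V$. The walk induces the Markov chain $(v_k,K_0\kappa_k)$, which will be observed at even times.

An absolutely continuous law on a connected semisimple group has a unique stationary measure on ${\cal B}$ \cite{F1,BQ}. Choose $b_*$ in its support. The density of a product of two lifts is bounded below on some open set, because the convolution of two bounded, compactly supported functions is continuous. The maps $g\mapsto(0,b)g$ are submersions that depend smoothly on $b$. So there are an open neighborhood $O$ of $b_*$, a number $\epsilon>0$, and absolutely continuous probability measures $\nu_1$ on $V$ and $\nu_2$ on ${\cal B}$, such that the two-step law from $(0,b)$ dominates $\epsilon\,\nu_1\otimes\nu_2$ for all $b\in O$.

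From every starting point, the chain enters $O$ within a fixed time with probability bounded below. Otherwise a limit of time averages would be a stationary measure giving no mass to $O$.

After each double step from $O$, declare a success with probability equal to the density of $\epsilon\,\nu_1\otimes\nu_2$ with respect to the two-step law, evaluated at the observed increment and new point. Let the $\tau_i$ be the times of success. The waiting times have exponential tails. Given a success, the last increment of $v$ and the new point of ${\cal B}$ have law $\nu_1\otimes\nu_2$, independently of everything before that double step. This gives all the assertions. \hfill$\square$

\vskip 0.1 true in
Suppose that $\EE|g_1|^2<\infty$, and put
$$ \zeta_i=\sum_{\tau_{i-1}<k\le\tau_i}(1+|g_k|),\qquad\tau_{-1}=0. $$
By Lemma 2.1, the path moves by at most $C\zeta_i$ during the $i$th cycle. The $\zeta_i$ with $i\ge1$ are identically distributed. All the $\zeta_i$ are square integrable by Wald's identities, and they have an exponential moment if $|g_1|$ does. Define
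$$ \bar\tau=\EE(\tau_1-\tau_0),\qquad\lambda=\frac{\EE(v_{\tau_1}-v_{\tau_0})}{\bar\tau},\qquad\hat v(t)=v(t)-t\lambda. $$
Then $W_i=\hat v(\tau_i)-\hat v(\tau_0)$ is a centered random walk. The matrix $\Gamma={\rm Cov}(W_1)/\bar\tau$ is positive definite, by the last part of Lemma 5.2.

Let $B$ be Brownian motion on $[0,1]$ with covariance $\Gamma$. Since $\tau_i/i\to\bar\tau$ and $\max_{i\le n}\zeta_i=o(\sqrt n)$ in probability, Donsker's theorem and Doob's inequality give
\begin{equation}
\frac{\hat v(n\,\cdot)}{\sqrt n}\Longrightarrow B\qquad{\rm and}\qquad\EE\max_{t\le n}|\hat v(t)|^2\le Cn. \label{donsker}
\end{equation}
For amenable groups, $\lambda$ and $\Gamma$ are simply the mean and covariance of $v_1$.

\subsection{The Expansion and the Limit Law}

With this $\lambda$ used to define $U_0$ and $\alpha_+$, put
$$ c=\EE\,\Psi_{U_0}(B). $$

\head{Theorem 5.3} Let $f$ be a pdf on a connected Lie group, with $\EE\,r(g_1)^2<\infty$.

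(a) In distribution,
\begin{equation}
\frac{-\log f^{*n}(z_n)-hn}{\sqrt n}\ \Longrightarrow\ (\alpha_++\chi)(B(1))+\Psi_{U_0}(B), \label{law}
\end{equation}
and $S(f^{*n})=hn+c\sqrt n+o(\sqrt n)$.

(b) If $\int_Gf^{1+\epsilon}dg$ and $\int_Ge^{\epsilon|g|}f\,dg$ are finite for some $\epsilon>0$, then
$$ S(f^{*n})=hn+c\sqrt n+O(\log n). $$

(c) Let $\sigma_i^2$ be the variance of $\alpha_i(B(1))$. Then
$$ c\ge\sqrt{\frac2\pi}\sum_{i:\ \alpha_i(\lambda)=0}\sigma_i, $$
with equality if $U_0$ is abelian. Moreover, $c>0$ if and only if some nonzero weight of $\mf u$ vanishes at $\lambda$.

\head{Proof} The entries of admissible sequences for $U_0$ vanish at $\lambda$, so $\Psi_{U_0}(v)=\Psi_{U_0}(\hat v)$. Let $R_n'$ be the least $R$ for which (\ref{drift}) holds, and put $h'=(\alpha_++\chi)(\lambda)$. Lemma 5.1 gives
\begin{equation}
\Theta_n=h'n+(\alpha_++\chi)(\hat v(n))+\Psi_{U_0}(\hat v|_{[0,n]})+O(R_n'). \label{theta}
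\end{equation}

(a) By (\ref{donsker}), with probability tending to one, intervals longer than $n^{3/4}$ do not contribute to $R_n'$. By tightness, the increments of $\hat v$ on shorter intervals are uniformly $o(\sqrt n)$ in probability. Also $R_n'\le2\max_{t\le n}|\hat v(t)|$, so the second bound in (\ref{donsker}) gives $\EE R_n'=o(\sqrt n)$. The moment hypothesis gives $\EE R_n=o(\sqrt n)$.

Theorem 4.3 now shows that $-\log f^{*n}(z_n)$ differs from the first three terms on the right of (\ref{theta}) by $o(\sqrt n)$ in $L^1$. Comparison with Theorem 4.4 gives $h'=h$. Since $\Psi_{U_0}$ is homogeneous and Lipschitz, (\ref{donsker}) gives both (\ref{law}) and the convergence of the means.

(b) Here $r(g_1)$ and the $\zeta_i$ have exponential moments. So $\EE R_n$ and $\EE\max_{i\le n}\zeta_i$ are $O(\log n)$. Chernoff's bound and a union bound give
$$ \PP\Big(\max_{i\le j\le n}\big(|W_j-W_i|-\eta(j-i)\big)>x\Big)\le Cn^2e^{-x/C}. $$
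Since $j-i\le\tau_j-\tau_i$, it follows that $\EE R_n'=O(\log n)$. Wald's identity at the first $\tau_i\ge n$ gives $\EE\hat v(n)=O(\log n)$. By (\ref{theta}) and Theorem 4.3, it remains to prove
\begin{equation}
\EE\,\Psi_{U_0}(\hat v|_{[0,n]})=c\sqrt n+O(\log n). \label{mean}
\end{equation}

Interpolate $W$ linearly. Zaitsev's multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{Zai} couples a centered random walk with an exponential moment to a Brownian motion of the same covariance, with expected uniform distance $O(\log N)$ on $[0,N]$. Lemma 2.2(b) and Brownian scaling therefore give
$$ \EE\,\Psi_{U_0}(W|_{[0,N]})=c\sqrt{\bar\tau N}+O(\log N). $$
The path $\hat v|_{[0,\tau_N]}$ is within $C\max_{i\le N}\zeta_i$ of a reparametrization of $W|_{[0,N]}$. So the same estimate holds for $\EE\,\Psi_{U_0}(\hat v|_{[0,\tau_N]})$.

Choose integers $N_\pm$ nearest to $n/\bar\tau\pm C\sqrt{n\log n}$, with $C$ so large that $\tau_{N_-}\le n\le\tau_{N_+}$ with probability at least $1-n^{-4}$. On this event, monotonicity under prolongation places $\Psi_{U_0}(\hat v|_{[0,n]})$ between its values at the times $\tau_{N_-}$ and $\tau_{N_+}$. All three variables have $L^2$ norm $O(n)$, so the complementary event contributes $O(1/n)$. Since $\sqrt{\bar\tau N_\pm}=\sqrt n+O(\sqrt{\log n})$, (\ref{mean}) follows.

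(c) The inequality and its equality case follow from Lemma 2.2(c), since the maximum of a standard Brownian motion on $[0,1]$ has mean $\sqrt{2/\pi}$. Because $\Gamma$ is positive definite, $\sigma_i>0$ whenever $\alpha_i\ne0$. If all the weights of $U_0$ are zero, then $\Psi_{U_0}=0$. \hfill$\square$

\section{Special Cases and Fisher Information}

\subsection{Three Rates of Growth}

\head{Theorem 6.1} Under the assumptions of Theorem 5.3(b), exactly one of the following holds:

(i) $S(f^{*n})\sim hn$ with $h>0$;

(ii) $S(f^{*n})=c\sqrt n+O(\log n)$ with $c>0$;

(iii) $S(f^{*n})=O(\log n)$.

\noindent If $g_1$ and $g_1^{-1}$ have the same law, these cases occur, respectively, when $G$ is nonamenable, amenable of exponential growth, and of polynomial growth.

\head{Proof} The alternatives follow from Theorem 5.3(b). A nonamenable group has a noncompact simple quotient. Furstenberg's positivity theorem \cite{F2}, applied to the adjoint action of that quotient, gives $h>0$.

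Let $G$ be amenable and the law symmetric. Lifting commutes with inversion almost everywhere, and $v$ is a homomorphism, so $\lambda=0$. Thus $h=(\alpha_++\chi)(\lambda)=0$ and $U_0=U$. Since $[\mf p,\mf g]\subset\mf u$, every nonzero weight of $\mf g$ occurs in $\mf u$. By the criterion of \cite{Gui}, $G$ has polynomial growth if all weights vanish, and exponential growth otherwise. Now apply Theorem 5.3(c). \hfill$\square$

\subsection{Examples}

In these examples $f$ satisfies the assumptions of Theorem 5.3(b).

For $SO(3)$, $SE(2)$, $SE(3)$ and the Heisenberg group, all weights vanish and $h=c=0$. For $SL(2,\IR)$, the space $V$ is a line and $h>0$ forces $\lambda\ne0$. So $S(f^{*n})=hn+O(\log n)$, and the limit in (\ref{law}) is normal.

For ${\rm Sol}$, let $v_1$ have mean $\lambda$ and variance $\sigma^2$. The weights are $\pm v$, and $\chi=0$. Hence
$$ S(f^{*n})=\left\{\begin{array}{ll}|\lambda|\,n+O(\log n),&\lambda\ne0,\\[2pt] \sigma\sqrt{8n/\pi}+O(\log n),&\lambda=0.\end{array}\right. $$
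In the second case, the limit in (\ref{law}) is the range of $B$.

The constant $c$ depends on the Lie bracket as well as on the weights. Consider the unimodular group of matrices
$$ \left(\begin{array}{ccc}1&*&*\\0&e^v&*\\0&0&1\end{array}\right), $$
again with $\lambda=0$. Here $U$ is the Heisenberg group, and its weights $-v,v,0$ are those of ${\rm Sol}$ together with zero. In matrix coordinates, a product in $U$ is
$$ \Big(\sum_ix_i,\ \ \sum_iy_i,\ \ \sum_iw_i+\sum_{i<j}x_iy_j\Big). $$
The monomials in the pullback of the volume form are
\begin{gather*}
dx_i\wedge dy_j\wedge dw_k,\\
y_k\,dx_i\wedge dx_{i'}\wedge dy_j\quad(i<k\le i'),\qquad x_k\,dy_j\wedge dy_{j'}\wedge dx_i\quad(j\le k<j').
\end{gather*}
So $\Psi_U(v)$ is the largest signed sum of four values of the path, with two plus signs and two minus signs, in any time order other than $++--$ and $--++$. (The monomials of the first kind give the range, which is such a sum.) Equivalently,
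$$ \Psi_U(v)=\max_{t\le t'}\big(v(t')-v(t)\big)+\max_{t\le t'}\big(v(t)-v(t')\big). $$
By L\'evy's theorem, for $v=B$ each term has the law of $\max_t|B(t)|$, whose mean is $\sigma\sqrt{\pi/2}$. Therefore
$$ S(f^{*n})=\sigma\sqrt{2\pi n}+O(\log n). $$
The quotient of this group by an infinite cyclic central subgroup has the same Lie algebra, but it has $G/T={\rm Sol}$ and so $c=\sigma\sqrt{8/\pi}$. This shows that the central torus must be factored out in (\ref{cov}).

\subsection{Fisher Information of Diffusions}

Let $G$ be unimodular. In the notation of \cite{Ch}, let $\tilde X_i^r$ be a basis of left-invariant vector fields, and let
$$ F_{ij}^r(f)=\int_G\frac1f(\tilde X_i^rf)(\tilde X_j^rf)\,dg $$
be the Fisher information matrix. Let $\rho_t$ be the fundamental solution of
$$ \frac{\partial\rho}{\partial t}=\frac12\sum_{i,j}D_{ij}\tilde X_i^r\tilde X_j^r\rho-\sum_ib_i\tilde X_i^r\rho, $$
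with constant coefficients and $D$ positive definite.

\head{Theorem 6.2} Let $h$ and $c$ be the constants associated with $f=\rho_1$. As $t\to\infty$,
$$ {\rm tr}[DF^r(\rho_t)]=2h+\frac{c}{\sqrt t}+O\big(t^{-3/4}\sqrt{\log t}\,\big). $$

\head{Proof} The kernel $\rho_1$ has a Gaussian upper bound \cite{Rob}, so Theorem 5.3(b) applies. Entropy is nondecreasing in $t$, so $S(\rho_t)=ht+c\sqrt t+O(\log t)$ for real $t$.

The difference $S(\rho_{t+l})-S(\rho_t)$ is the mutual information between the positions at times $l$ and $t+l$. By data processing it does not increase with $t$, and so $S(\rho_t)$ is concave. Its derivative thus lies between the forward and backward difference quotients. For a step $l\le t/2$, both quotients equal
$$ h+\frac{c}{2\sqrt t}+O\Big(\frac{l}{t^{3/2}}+\frac{\log t}{l}\Big). $$
Take $l=t^{3/4}\sqrt{\log t}$ and use the de Bruijn identity $\frac{d}{dt}S(\rho_t)=\frac12{\rm tr}[DF^r(\rho_t)]$ from \cite[Theorem 5.1]{Ch}. \hfill$\square$

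\section{Conclusions}

The covariance matrix that propagates small errors along a product also determines the entropy of that product, however far it has spread. For densities in $L^{1+\epsilon}$ with an exponential moment, this gives the entropy of iterated convolutions on every connected Lie group to within $O(\log n)$. Directions that expand under the adjoint action contribute the linear term. Directions whose scale fluctuates without drift contribute a term of order $\sqrt n$, and the brackets between them enter its coefficient.

Two questions are not settled here. The error term is not resolved into a multiple of $\log n$ and a smaller remainder. The proof also uses the densities of the factors, so it does not apply to walks on discrete subgroups.

\begin{thebibliography}{99}

\bibitem{Alex} G.K. Alexopoulos, ``Centered densities on Lie groups of polynomial volume growth,'' {\it Probab. Theory Related Fields} 124, 2002.

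\bibitem{AC} P.H. Algoet, T.M. Cover, ``A sandwich proof of the Shannon--McMillan--Breiman theorem,'' {\it Ann. Probab.} 16, 1988.

\bibitem{Barron} A.R. Barron, ``Entropy and the central limit theorem,'' {\it Ann. Probab.} 14, 1986.

\bibitem{BB} T. B\'enard, E. Breuillard, ``The central limit theorem on nilpotent Lie groups,'' arXiv:2302.06024.

\bibitem{BQ} Y. Benoist, J.-F. Quint, {\it Random Walks on Reductive Groups}, Springer, 2016.

\bibitem{BBO} P. Biane, P. Bougerol, N. O'Connell, ``Littelmann paths and Brownian paths,'' {\it Duke Math. J.} 130, 2005.

\bibitem{BG} Yu.A. Brudnyi, M.I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' {\it Math. USSR Izv.} 7, 1973.

\bibitem{Ch} G.S. Chirikjian, ``Information-theoretic inequalities on unimodular Lie groups,'' arXiv:0906.0330.

\bibitem{Der} Y. Derriennic, ``Entropie, th\'eor\`emes limite et marches al\'eatoires,'' in {\it Probability Measures on Groups VIII}, Lecture Notes in Math. 1210, Springer, 1986.

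\bibitem{DM} L. van den Dries, C. Miller, ``Geometric categories and o-minimal structures,'' {\it Duke Math. J.} 84, 1996.

\bibitem{FT} B. Forghani, G. Tiozzo, ``Shannon's theorem for locally compact groups,'' arXiv:1812.07292.

\bibitem{F1} H. Furstenberg, ``A Poisson formula for semi-simple Lie groups,'' {\it Ann. of Math.} 77, 1963.

\bibitem{F2} H. Furstenberg, ``Noncommuting random products,'' {\it Trans. Amer. Math. Soc.} 108, 1963.

\bibitem{Gui} Y. Guivarc'h, ``Croissance polynomiale et p\'eriodes des fonctions harmoniques,'' {\it Bull. Soc. Math. France} 101, 1973.

\bibitem{JS} O. Johnson, Y. Suhov, ``Entropy and convergence on compact groups,'' {\it J. Theoret. Probab.} 13, 2000.

\bibitem{KV} V.A. Kaimanovich, A.M. Vershik, ``Random walks on discrete groups: boundary and entropy,'' {\it Ann. Probab.} 11, 1983.

\bibitem{Knapp} A.W. Knapp, {\it Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

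\bibitem{NN} P. Ney, E. Nummelin, ``Markov additive processes I. Eigenvalue properties and limit theorems,'' {\it Ann. Probab.} 15, 1987.

\bibitem{PZ} Y. Peres, T. Zheng, ``On groups, slow heat kernel decay yields Liouville property and sharp entropy bounds,'' arXiv:1609.05174.

\bibitem{Rob} D.W. Robinson, {\it Elliptic Operators and Lie Groups}, Oxford University Press, 1991.

\bibitem{WC} Y. Wang, G.S. Chirikjian, ``Nonparametric second-order theory of error propagation on motion groups,'' {\it Int. J. Robotics Research} 27, 2008.

\bibitem{Yom} Y. Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' {\it Math. Ann.} 264, 1983.

\bibitem{Zai} A.Yu. Zaitsev, ``Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments,'' {\it ESAIM Probab. Statist.} 2, 1998.

\end{thebibliography}

\end{document}
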